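# Universal imputation for nonparametric density estimation based on missing censored lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Missing values are imputed so that any complete-data method can be applied afterwards. We determine when this is possible without slowing the convergence of the mean integrated squared error. The observation is a right censored lifetime with $d-1$ continuous marks. It is top-coded at the end of the estimation interval and is missing at random given the indicator of censoring. The densities of censored and uncensored observations are positive and $\alpha$-Hölder, and either $d=1$ or $\alpha\le1$. Set $s=\alpha/d$. If $s>(\sqrt3-1)/4$, there is a single imputation, tuned to the Hölder class and the availability likelihood, after which *every* rate-optimal complete-data density estimator is still rate-optimal. If $s<(\sqrt3-1)/4$, no single or multiple imputation has this property. The best exponent that can be guaranteed to all such estimators then drops from $2s/(2s+1)$ to $4s(4s+1)/(8s^2+8s+3)$. For Lipschitz densities the transition occurs between $d=5$ and $d=6$. For $d=1$ and noninteger $\alpha>1/2$ in any bounded range, a simple data-driven procedure suffices.

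*Keywords:* Imputation, Minimax rate, Missing data, Phase transition, Survival analysis, Uncongeniality.

## 1. Introduction

We consider estimation of the density of a right censored lifetime under the mean integrated squared error (MISE) criterion when a fixed proportion of observations is missing. One statistician fills in the missing values. Another, whose method the first does not know, treats the result as a genuine sample. The aim is to find the best rate that the first can guarantee to the second. The first subsection reviews what is known, and the second describes the problem.

### 1.1. Review of known results

Efromovich and Fuksman (2024) found the sharp minimax MISE for censored lifetimes missing completely at random (MCAR), and a corresponding upper bound for lifetimes missing at random (MAR). Their estimator uses no imputation and attains the classical rate $n^{-2\alpha/(2\alpha+1)}$. They used it as a benchmark in simulations of five imputation procedures, all followed by the same series estimator, and found that the outcome depends strongly on the smoothness of the density. Their theory does not cover imputed data. It therefore leaves open whether imputation can match the benchmark, and what role smoothness plays in the answer.

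Results exist for particular pairs of an imputation and an estimator; see Comte, Guilloux and Brunel (2014) for missing indicators of censoring. Recent papers study nonparametric estimation of the distribution from which imputations are drawn; see Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). However, the purpose of imputation in Rubin (1987) is to serve users with many different methods. The difficulties caused by a mismatch between the imputer and the user are known as uncongeniality; see Meng (1994), Blocker and Meng (2013) and Xie and Meng (2017).

Drawing imputations from a nearly correct distribution does not remove these difficulties, because a data-driven estimator also relies on independence. For instance, suppose that values are available with probability $w$. The hot deck gives each available value a multiplicity that is asymptotically $1+\mathrm{Poisson}(w^{-1}-1)$. This multiplies the variance of a high-frequency Fourier estimate by $w^{-1}+1-w$, and the empirical variance does not reflect the increase. For $w<(\sqrt5-1)/2$ the factor exceeds 2, and then the usual unbiased risk criterion rewards the inclusion of pure noise.

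The closest theory that covers all users is sample amplification, due to Axelrod et al. (2020, 2022). There an enlarged sample must be indistinguishable from a sample from the *true* distribution, and in a typical $k$-dimensional product model only of order $n/\sqrt k$ observations can be added. Imputation must add of order $n$ observations in an infinite-dimensional model, and it must keep the available ones. We show that this can be done if the completed sample is allowed to resemble a sample from a random *nearby* smooth distribution, and we determine how near that distribution can be.

### 1.2. Considered model, terminology and notations

Let $T$ and $C$ be independent lifetimes, $V=\min(T,C)$ and $\Delta=I(T\le C)$. The interval of interest is $[0,1]$. We set $Z=V$ if $V\le1$, and a larger value is recorded only as $Z=\dagger$. This is the case $d=1$.

For $d>1$ each lifetime carries a mark in $[0,1]^{d-1}$, such as measurements taken at the time of the event; compare Huang and Louis (1998). The two marked lifetimes are independent. If $V\le1$, then $Z$ consists of $V$ and the mark of the lifetime that ended first. Thus $Z\in D\cup\{\dagger\}$, where $D=[0,1]^d$.

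The law $p$ of $(Z,\Delta)$ is given by two subdensities $p_0,p_1$ on $D$ and two masses $p_0^\dagger,p_1^\dagger$, indexed by the value of $\Delta$. Let $\bar p_\delta$ be the marginal of $p_\delta$ in the first coordinate. The density of the (marked) lifetime of interest is

$$f_p(z)=\frac{p_1(z)}{S_p^C(z_1)},\qquad S^C_p(t)=\exp\Big\{-\int_0^t\frac{\bar p_0(v)\,dv}{1-\int_0^v(\bar p_0+\bar p_1)}\Big\}.\tag{1}$$

Independence of $T$ and $C$ puts no restriction on $p$; see Tsiatis (1975).

There are $n$ independent cases. For each we observe $\Delta$ and the availability $A\in\{0,1\}$, and we observe $Z$ only if $A=1$. Cases with the same $\Delta$ form a *stratum*.

An *imputation procedure* is any randomized rule that assigns values in $D\cup\{\dagger\}$ to the missing $Z$'s and changes nothing else. An *estimator* is a measurable function of $n$ pairs $(Z_l,\Delta_l)$ with values in $L_2(D)$, so it does not see which values were imputed. We assume that its norm is at most $n$, which can always be arranged by a projection. Under *multiple imputation* any number of completed samples, possibly dependent, are produced and the estimates are averaged.

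The paper is organized as follows. Section 2 presents the lower bound, an oracle procedure that attains it, and a data-driven procedure. Section 3 contains the proofs and Section 4 concludes.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(D)$, and $\|p-g\|^2=\sum_\delta\|p_\delta-g_\delta\|^2$. The norm $\|\cdot\|_\alpha$ is the Hölder norm, with the Lipschitz norm for $\alpha=1$ and the Zygmund norm for integers $\alpha\ge2$. The law of a genuine complete sample is $P_p^n$, and the law of a completed sample is $\mathbb I_p$.

Further, $q=\lceil\ln(n+3)\rceil$, and $B$ is a generic positive constant that does not depend on $n$ or on the law in the class at hand. A sequence is *negligible* if it is $O(n^{-m})$ for every $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The *hats of mesh* $1/r$ are the tensor-product piecewise linear interpolating functions for the nodes $\{0,1/r,\dots,1\}^d$. They are nonnegative and sum to one.

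## 2. Theory

**Assumption 1.** *The missing is MAR, that is, $\mathbb P(A=1|Z,\Delta=\delta)=w(\delta)$ with fixed $w(0),w(1)\in(0,1)$.*

**Assumption 2.** *For some $Q\ge5$ the law $p$ belongs to*

$$\mathcal P(\alpha,Q)=\{p:\ \|p_\delta\|_\alpha\le Q,\ \ p_\delta\ge1/Q,\ \ p^\dagger_\delta\ge1/Q,\ \ \delta=0,1\}.$$

Assumption 1 includes MCAR. In contrast to Efromovich and Fuksman (2024), Assumption 2 requires the censoring density to be smooth as well. By (1), $\|f_p-f_g\|\le B\|p-g\|$ on each such class.

Set $s=\alpha/d$. The minimax rate of the MISE is the classical $n^{-2s/(2s+1)}$. It cannot be improved because, with the law of $C$ fixed, our data are a randomization of a direct sample; see Tsybakov (2009).

An estimator is *rate-optimal* if on genuine complete samples it attains this rate uniformly over $\mathcal P(\alpha,Q')$ for every $Q'$. An imputation procedure *guarantees the rate* $r_n$ if every rate-optimal estimator, applied after it, has MISE $O(r_n)$ uniformly over $\mathcal P(\alpha,Q)$. The procedure is *universal* if it guarantees the minimax rate.

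### 2.1. Lower bound and oracle imputation

The oracle knows $\alpha$, $Q$, $w(0)$ and $w(1)$, but not $p$. Set

$$s_*=\frac{\sqrt3-1}4,\qquad \rho(s)=\min\Big\{\frac{2s}{2s+1},\ \frac{4s(4s+1)}{8s^2+8s+3}\Big\},\qquad \tau_n=n^{\frac{8s^2+4s-1}{8s^2+8s+3}}.$$

The second term of the minimum is the smaller one exactly when $s<s_*\approx0.183$. Direct calculation gives $n^{-\rho(s)}=[n\min(1,\tau_n)]^{-2s/(2s+1)}$ and, for all $\tau>0$,

$$(\tau n)^{1/(2s+1)}\,\tau^2(\tau/n)^{4s}=(\tau/\tau_n)^{2+4s+1/(2s+1)}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha\le1$ and $s<s_*$, and let $\gamma>0$. For every single or multiple imputation procedure, including the oracle's, and every estimator $\hat f$, there is an estimator $\check f$ with the following properties.*

*(i) For every $Q'$, on genuine samples from $g\in\mathcal P(\alpha,Q')$ the MISE of $\check f$ exceeds that of $\hat f$ by at most a negligible amount, uniformly in $g$.*

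*(ii) For each large $n$ there is $p\in\mathcal P(\alpha,Q)$ under which the integrated squared bias of $\check f$ after imputation is at least $n^{-\rho(s)-\gamma}$.*

By (i), $\check f$ inherits any sharp minimax constant of $\hat f$ over these classes. Note that $\check f$ is constructed for the given procedure. The theorem limits what an imputer can promise to all users, and it does not say that each estimator fails.

The upper bounds rest on a property that does not mention estimators. Let $r_n\ge1/n$. A procedure is *$r_n$-faithful* if there is $Q'$ such that each $p\in\mathcal P(\alpha,Q)$ admits a probability measure $\mu_p$ on $\{g\in\mathcal P(\alpha,Q'):\|g-p\|^2\le Br_n\}$ with

$$\mathbb I_p(E)\le B\int P_g^n(E)\,\mu_p(dg)+\text{negligible},\tag{3}$$

uniformly over $p$ and all events $E$. The loss is at most $(n+B)^2$. Hence (3) and the triangle inequality imply, for every estimator,

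$$\mathbb E_{\mathbb I_p}\|\hat f-f_p\|^2\le B\Big[\sup_{g\in\mathcal P(\alpha,Q')}\mathbb E_{P^n_g}\|\hat f-f_g\|^2+r_n\Big].\tag{4}$$

The same completed sample gives (4) for any other estimand that is Lipschitz in $p$, such as the hazard rate. By convexity, (4) also holds if the procedure is repeated and the estimates are averaged.

We now define the oracle procedure for $\alpha\le1$. Set $\tau=\min(1,\tau_nq^{-34})$. Choose integers $j_0<j_1$ and define

$$J=2^{j_0d}\asymp(\tau n)^{1/(2s+1)},\quad K=2^{j_1d}\asymp\frac n{\tau q^{12}},\quad \nu=\frac{\tau n}J,\quad \sigma_1=\frac{\sqrt\nu}q,\quad\sigma_2=q^4\sqrt\nu.$$

Let $\varphi_{jl}$ be the hats of mesh $2^{-j}$. Write $\varphi_k=\varphi_{j_0k}$ and $u_k=\varphi_k/\int\varphi_k$. Each stratum is treated separately, with $w=w(\delta)$.

First, each available $Z\in D$ enters a pilot sample with probability $\tau$, and then receives the label $k$ with probability $\varphi_k(Z)$. Let $N_k$ count the label $k$. Let $\tilde p$ be the $L_2$-projection of $\sum_kN_ku_k/(\tau nw)$ on $\{h:\|h\|_\alpha\le Q,\ h\ge1/Q\}$.

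Second, generate a Poisson process on $D$ with the random intensity

$$U=n(1-w+\tau w)\tilde p+\sum_k(\sigma_1\chi_k-G_k+\sigma_2W_k)u_k,\qquad W_k=B_0\sqrt{K/J}\sum_{j=j_0}^{j_1}2^{-j\alpha}\sum_l\zeta_{kjl}\varphi_{jl}.\tag{5}$$

Here $B_0$ is a sufficiently large constant. Given the counts, the variables $\chi_k,\zeta_{kjl}\sim N(0,1)$ and $G_k\sim\mathrm{Gamma}(N_k,1)$ are independent.

Third, give the generated points to randomly chosen missing cases of the stratum, and give $\dagger$ to the remaining ones. If $U$ takes negative values or there are too many points, impute $\dagger$ throughout.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha\le1$. The oracle procedure is $r_n$-faithful, where $r_n=n^{-2s/(2s+1)}$ if $s>s_*$ and $r_n=q^{10}n^{-\rho(s)}$ if $s\le s_*$.*

Theorems 1 and 2, inequality (4), and Theorem 3 below for $d=1$, $\alpha>1$, give the main conclusion.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $d=1$ or $\alpha\le1$. The supremum of the exponents $\beta$ such that some imputation procedure guarantees the rate $n^{-\beta}$ is $\rho(s)$. A universal single imputation exists if $s>s_*$. No universal single or multiple imputation exists if $s<s_*$.*

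**Corollary 2.** *Under Assumptions 1 and 2 with $\alpha=1$, a universal imputation exists if and only if $d\le5$.*

**Table 1.** Exponents for Lipschitz densities

| $d$ | 1 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Benchmark, $2s/(2s+1)$ | 0.667 | 0.286 | 0.250 | 0.167 | 0.091 |
| Best imputation, $\rho(s)$ | 0.667 | 0.286 | 0.244 | 0.144 | 0.070 |
| Effective sample size | $n$ | $n$ | $n^{0.976}$ | $n^{0.866}$ | $n^{0.772}$ |

The last row is $n\min(1,\tau_n)$, whose exponent tends to $2/3$ as $s\to0$. The loss occurs for every fixed proportion of missing cases, however small. In the simulations of Efromovich and Fuksman (2024), with one fixed estimator, rougher densities favored imputation. When all estimators must be served, roughness has the opposite effect.

### 2.2. Data-driven imputation

For $d=1$ and $\alpha>1/2$ a simpler procedure works, and it needs no oracle. Take the boundary-corrected wavelets $\psi_{jk}$ of Cohen, Daubechies and Vial (1993), with regularity above $\bar\alpha$ and with the scaling functions included in the first level. Let $c_\psi$ satisfy $\sum_k\psi_{jk}^2\le c_\psi2^j$, and put $\psi_{jk}(\dagger)=0$.

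Divide $[0,1]$ into $\lfloor n/q^3\rfloor$ equal bins and treat $\dagger$ as one more bin. Let $m$ be the largest power of two that does not exceed the number of available cases in either stratum.

**Algorithm of swap imputation.** In each stratum do the following.

*Step 1.* Choose $m$ available values at random and make a copy of each at a uniform position in its bin. Calculate the vectors $\hat\theta_j$, $2^j\le n$, of empirical wavelet coefficients of the copies.

*Step 2.* Let $\tilde\theta_j$ minimize the sup-norm over the Euclidean ball with center $\hat\theta_j$ and radius $\varrho_j=m^{-1/2}(3\sqrt{c_\psi2^j}+q^2)$. Set $\tilde\pi=\sum_{j,k}\tilde\theta_{jk}\psi_{jk}$.

*Step 3.* Generate a synthetic sample, as large as the whole stratum, from the law with subdensity $\tilde\pi$ and the remaining mass at $\dagger$.

*Step 4.* For each available value, delete a randomly chosen synthetic value from the same bin. Give the remaining synthetic values to the missing cases in random order.

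If a step is impossible, impute $\dagger$ throughout. Step 2 amounts to clipping the coefficients. It follows the idea of Donoho (1995) of making an estimate at least as smooth as its target.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $d=1$, $1/2<\alpha<\bar\alpha$ and $\alpha\ne1$. The swap imputation, which does not depend on $(\alpha,Q,w(0),w(1))$, is $n^{-2\alpha/(2\alpha+1)}$-faithful and hence universal.*

The value $\alpha=1$ is excluded only because wavelets do not characterize the Lipschitz norm. It is covered by Theorem 2.

## 3. Proofs

Throughout, $n$ is large and notation is local to each proof. We write $X\prec x$ if for all $m,\eta>0$ we have $\mathbb E|X|^m\le(n^\eta x)^m$ for large $n$, uniformly in the indices involved. In that case $|X|\le n^\eta x$ w.o.p. for every $\eta>0$.

We use the inequality of Rosenthal (1970): for independent centered variables and $m\ge2$,

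$$\mathbb E\Big|\sum X_i\Big|^m\le B_m\Big[\Big(\sum\mathbb EX_i^2\Big)^{m/2}+\sum\mathbb E|X_i|^m\Big].$$

In particular, a sum of at most $J$ conditionally independent and conditionally centered variables, each $\prec x$, is $\prec\sqrt Jx$.

**Proof of Theorem 1.** We first explain the idea. The density will carry a coarse signal and a very fine random pattern. Available points are slightly attracted to the peaks of the pattern, and the imputer cannot imitate this at new locations. A user who knows the pattern therefore has a noisy count of the genuine points in each region. Imputed points that follow the signal must also follow the sampling fluctuations of these counts. A combination of the noisy count and the total count then varies less than it can in an i.i.d. sample.

A verifier who knows the truth appears in Axelrod et al. (2020), and overdispersion of i.i.d. mixtures is classical. The score identity in Step 4 is the one behind the van Trees inequality; see Gill and Levit (1995).

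*Step 1. Parameters and prior.* It suffices to treat small $\gamma$, so assume that $\tau:=\tau_nn^\gamma\le n^{-\gamma}$. Write $w=w(1)$. Choose integers $r$ and $R$, with $R$ a multiple of $2qr$, and set

$$J=r^d\asymp(\tau n)^{1/(2s+1)},\qquad t=\tau n^{-\gamma/4},\qquad\lambda=\tau n^{-\gamma/2},\qquad L=R^d\asymp n/\lambda,$$

$$M=n/J,\qquad a=q^{-3}J^{-s},\qquad\varepsilon=q^{-2}L^{-s},\qquad\kappa=\varepsilon^{-2},\qquad H=qMJ^{-s}.$$

The numbers $J$, $M$, $L/J$ and $n\lambda$ grow as powers of $n$, and $MJ^{-2s}\asymp1/\tau$. By (2) and $s<1/5$ we have $\sqrt J\,t\varepsilon^2\ge n^{\gamma/2}$. Consequently

$$n\lambda+t^2JH^2+\sqrt JM\varepsilon^{-2}\prec tn^{1-\gamma/4},\qquad H\sqrt n/\varepsilon\prec n^{1-\gamma/4}.\tag{6}$$

Divide $D$ into $J$ *cubes* of side $1/r$. The index $k$ runs over the $J'\asymp q^{-5}J$ cubes contained in $\{z_1\le q^{-5}\}$. Fix a nonzero Lipschitz function that is supported on $[1/4,3/4]^d$, is bounded by 1 in absolute value, is symmetric about the center, and has integral zero. Let $b_k$ be its rescaled copy on cube $k$, and let $b=\sum_kb_k$. Then $\|b\|^2\asymp q^{-5}$. Set $\Omega=n\|b\|^2/4$.

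Divide the cubes into half-open *blocks* $e$ of side $2q/R$, and let $b_e$ be the value of $b$ at the center of $e$. Write $e\sim e'$ if the blocks coincide or touch. Let $\varphi_c$ be the hats of mesh $1/R$. Split the nodes $c$ of each block, by the parities of their coordinates, into $2^d$ *groups* of $q^d$ nodes. The hats of one group do not overlap.

Take independent $\theta_k\sim N(0,a^2)$ and Gamma variables $\Gamma_c$ with shape and rate $\kappa$. If $c$ lies in a block $e$ of cube $k$ and $b_e\ne0$, put $v_c=\exp(\theta_kb_e)\Gamma_c$. For all other nodes put $v_c=1$. Define

$$p_1=\tfrac14\sum_cv_c\varphi_c,\qquad p_1^\dagger=\tfrac12-\int p_1,\qquad p_0=p_0^\dagger=\tfrac14.$$

Call $(\theta,\Gamma)$ *typical* if all $|\theta_k|\le qa$, all $|\Gamma_c-1|\le q\varepsilon$, and $|\sum\theta_k^2/(J'a^2)-1|\le1/q$. This holds w.o.p. For typical parameters and distinct nodes,

$$|v_c-v_{c'}|\le Bq\varepsilon+Bq^2a\min(1,r|c-c'|)\le Bq^{-1}|c-c'|^\alpha.$$

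Hence $\|p_1-1/4\|_\alpha=o(1)$ and $p\in\mathcal P(\alpha,5)$.

*Step 2. The test.* Let $\mathcal Y$ be the collection of points $Z_l\in D$ with $\Delta_l=1$ in a complete or completed sample. A node $c$ is *occupied* if $\varphi_c>0$ at some point of $\mathcal Y$.

In a group with $O<q^d$ occupied nodes, give the occupied nodes the weight $\omega_c=1$ and the others the weight $\omega_c=-O/(q^d-O)$. In a fully occupied group all weights are zero. In either case the weights of a group sum to zero. For a block $e$ of cube $k$ define

$$\lambda_e=\frac{nw}{4L}\exp(\theta_kb_e),\qquad X_e=b_e\sum_{c\in e}\Big[\omega_c\,\kappa(\Gamma_c-1)-\frac{\kappa\lambda_e}{\kappa+\lambda_e}\Big],\qquad Y_e=\sum_{z\in\mathcal Y\cap e}b(z).$$

For any array indexed by blocks, the subscript $k$ denotes its sum over cube $k$. Let $[X,Y]$ be the sum of $X_eY_{e'}$ over ordered pairs of blocks $e\not\sim e'$ lying in a common cube $k$.

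The sample is *regular* if the following four conditions hold:

- each block contains at most $\sqrt q$ points of $\mathcal Y$;
- each cube contains at most $qM$ points;
- $|Y_k|\le H$ for all $k$;
- at most $tn$ pairs of points are within sup-distance $6q/R$ of each other.

In a regular sample no group is fully occupied, since $3^d\sqrt q<q^d$. The sample is *accepted* if it is regular and

$$[X-tY,X-tY]\ge-tn^{1-\gamma/8}.\tag{7}$$

*Step 3. Genuine samples are accepted w.o.p.* Fix typical parameters and $g\in\mathcal P(\alpha,Q')$. A Poisson sample size with mean $n$ equals $n$ with probability at least $1/(B\sqrt n)$. We may therefore take $\mathcal Y$ to be a Poisson process with intensity $ng_1$.

The mean count in a block is at most $Bq^d\lambda\le n^{-\gamma}$, and in a cube it is at most $BM$. Since $\int b_k=0$, we have $|\mathbb EY_k|\le BMJ^{-s}$, and

$$Y_k-\mathbb EY_k\prec\sqrt M\asymp\sqrt\tau MJ^{-s}.\tag{8}$$

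The number of close pairs is a sum of at most $L$ locally dependent variables, each having all moments $\prec\lambda^2$. It is therefore $\prec n\lambda$. Thus the sample is regular w.o.p.

The occupancy indicators in a group are independent, and their means differ by at most $Bq\lambda L^{-s}$. If the means were equal, symmetry and $\sum\omega_c=0$ would give $\mathbb E\omega_c=0$. Coupling with this case and using $|\omega_c|\le q^d$, we get $\mathbb E\omega_c\prec\lambda\varepsilon$.

Put $W=X-tY$ and $\mu_e=\mathbb EW_e$. Since $|\kappa(\Gamma_c-1)|\le q/\varepsilon$, we obtain $\mu_e\prec\lambda$. Also $\mathbb E|W_e|^m\prec\lambda\varepsilon^{-m}$ for $m\ge1$. With $F_k=W_k-\mu_k$ and $V_k=\sum_{e\sim e'\text{ in }k}W_eW_{e'}$,

$$[W,W]=\sum_k\mu_k^2+2\sum_k\mu_kF_k+\sum_k(F_k^2-V_k).\tag{9}$$

The blocks split into $2^d$ classes, within each of which the $W_e$ are independent. Rosenthal's inequality gives $F_k\prec\sqrt M/\varepsilon$ and $V_k\prec M/\varepsilon^2$. Different cubes are independent, because $b$ vanishes near their boundaries.

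Completing the square shows that the first two sums in (9) total at least $-(\sum\mu_kF_k)^2/\sum\mu_k^2$, and this quantity is $\prec M/\varepsilon^2$. Since $W_e$ and $W_{e'}$ are independent for $e\not\sim e'$, the third sum has mean $-\sum_{e\sim e'}\mu_e\mu_{e'}\prec L\lambda^2\asymp n\lambda$. Its deviation from the mean is $\prec\sqrt JM/\varepsilon^2$. By (6), inequality (7) holds w.o.p.

*Step 4. Accepted completed samples lose part of the signal.* A multiple imputation can be replaced by one of its completed samples chosen at random, without changing the mean of the estimate. So consider a single imputation. Draw the parameters from the prior and, if they are typical, draw the data from $p$. We claim that w.o.p.

$$\text{the completed sample is accepted}\ \Longrightarrow\ \sum_k\theta_kY_k\le(w+o(1))\,a^2\Omega.\tag{10}$$

First make the sample size Poisson. Two parts of the data then depend on the parameters. One is the process $\mathcal X$ of available points in $D$ with $\Delta=1$. The other is the number of available cases $(\dagger,1)$. Replace the law of this number by the uniform law on $\{0,\dots,n\}$.

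The original joint law is at most $Bn^{3/2}$ times the new one, so it suffices to prove (10) under the new law. This law makes sense for all parameters, typical or not. If the number of cases is not $n$, set $\mathcal Y=\mathcal X$.

The process $\mathcal X$ can be generated by drawing, for each node, $N_c$ points with density proportional to $\varphi_c$. For $c\in e$ with $b_e\neq0$, the count $N_c$ is Poisson with mean $\lambda_e\Gamma_c$. Given $N=(N_c)$, the collection $\mathcal Y$ is independent of $(\theta,\Gamma)$. Hence, given $(\theta,N,\mathcal Y)$, the $\Gamma_c$ at these nodes are independent Gamma variables with shape $\kappa+N_c$ and rate $\kappa+\lambda_e$.

All bounds below are on the event that $\mathcal Y$ is regular. Since $\mathcal Y\supset\mathcal X$, a node with $N_c>0$ has weight 1. Therefore $\sum_{c\in e}\omega_c(N_c-\lambda_e)=\sum_{c\in e}N_c=:N_e$, and

$$\mathbb E\{X_e|\theta,N,\mathcal Y\}=\bar X_e:=b_e\sum_{c\in e}\frac{\kappa(N_c-\lambda_e)}{\kappa+\lambda_e}.\tag{11}$$

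This is the key identity: its right side does not depend on the imputed values.

Given $\theta$, the $\bar X_e$ are independent and centered, and their moments are $\prec\lambda$. Thus $\bar X_k\prec\sqrt M$, $\sum_{e\text{ in }k}\bar X_e^2\prec M$ and $[\bar X,\bar X]\prec\sqrt JM$.

Given $(\theta,N,\mathcal Y)$, the differences $X_e-\bar X_e$ are independent, centered and $\prec1/\varepsilon$. They vanish in all but $BqM$ blocks of each cube. Hence each cube contributes to $[X,X]-[\bar X,\bar X]$ a conditionally centered term that is $\prec M/\varepsilon^2$. In $[X-\bar X,Y]$ each difference has a coefficient of absolute value at most $2H$. It follows that

$$[X,X]\prec\sqrt JM/\varepsilon^2,\qquad[X-\bar X,Y]\prec H\sqrt n/\varepsilon.$$

Regularity also gives $[Y,Y]\prec JH^2$. Expanding (7) and using (6), we see that w.o.p. acceptance implies $[\bar X,Y]\le2n^{1-\gamma/8}$. That is,

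$$\sum_k\bar X_kY_k\le\sum_{e\sim e'}\bar X_eY_{e'}+o(\Omega).\tag{12}$$

Consider the right side of (12) for typical parameters. Replacing $\bar X_e$ by $b_eN_e$ causes an error $\prec n\lambda$. A point $z$ generated by a node of $e$ lies in a block $e'\sim e$. Paired with itself, it contributes $b_eb(z)=b_e^2+O(qr/R)$. Every other point in these blocks forms a close pair with $z$, and such pairs contribute at most $2tn$ in total. Given the parameters, the $N_e$ are independent Poisson variables with means $(1+o(1))\,nw\operatorname{vol}(e)/4$. So w.o.p. the right side of (12) is

$$\sum_eb_e^2N_e+o(\Omega)=(w+o(1))\Omega.$$

Now consider the left side. Given $\theta$, the probability of the count $N_c$ is proportional, as a function of $\theta$, to $\lambda_e^{N_c}(\kappa+\lambda_e)^{-\kappa-N_c}$. Hence the $\theta_k$ are independent given $(N,\mathcal Y)$. Differentiation shows that $\bar X_k-\theta_k/a^2$ is the derivative of the logarithm of the conditional density of $\theta_k$, so it has conditional mean zero. It is also $\prec\sqrt M$, because $1/a\prec\sqrt M$. Therefore

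$$\sum_k(\bar X_k-\theta_k/a^2)Y_k\prec\sqrt{JM}\,H=H\sqrt n.$$

By (6) this is $o(\Omega)$ w.o.p., which proves (10).

We now fix, for each $n$, typical parameters for which (10) fails with probability at most $n^{-3}$. This fixes both $p$ and the test.

*Step 5. The estimator.* Let $\mathcal C$ be the closed convex set of functions $h$ with $\|h\|\le n$ and

$$|\langle h,b_k\rangle-Y_k/n|\le q^{-4}J^{-s-1}\quad\text{for all }k.$$

It is nonempty for a regular sample. Let $\check f$ be the projection of $\hat f$ on $\mathcal C$ if the sample is accepted, and let $\check f=0$ otherwise.

For $g\in\mathcal P(\alpha,Q')$ we have $f_g-g_1=g_1F$, where $F=1/S_g^C-1$. On the cubes $k$ the function $F$ is at most $Bq^{-5}$, and it has an $\alpha$-Hölder derivative. Replace $g_1$ by its value at the center of the cube, and note that $b_k$ is orthogonal to affine functions. This gives

$$|\langle f_g-g_1,b_k\rangle|\le B(q^{-5}r^{-\alpha}+r^{-1-\alpha})/J\le Bq^{-5}J^{-s-1}.\tag{13}$$

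By Step 3, (8) and (13), w.o.p. a genuine sample from $g$ is accepted and $f_g\in\mathcal C$. On this event $\|\check f-f_g\|\le\|\hat f-f_g\|$. The loss is always at most $(n+B)^2$, and (i) follows.

To prove (ii), define the linear functional $\ell(h)=n\sum_k\theta_k\langle h,b_k\rangle/(a^2\Omega)$. Its norm is at most $8/(a\|b\|)$. We have $\sum|\theta_k|\le2J'a$ and $\Omega\asymp nJ'/J$. So changing each $\langle h,b_k\rangle$ by $o(a/J)$ changes $\ell(h)$ by $o(1)$.

On cube $k$, $p_1=(1+\theta_kb_k)/4+o(a)$. Together with (13) this gives $\ell(f_p)=1+o(1)$. On the other hand, (10) and the definition of $\mathcal C$ give $\ell(\check f)\le w+o(1)$ outside an event of probability at most $n^{-3}$. Since $\|\check f\|\le n$, we get $\ell(\mathbb E\check f)\le w+o(1)$. Thus

$$\|\mathbb E\check f-f_p\|^2\ge(1-w-o(1))^2a^2\|b\|^2/64\ge B^{-1}q^{-11}J^{-2s}\ge n^{-\rho(s)-\gamma}.$$

Theorem 1 is proved.

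**Proof of Theorem 2.** Write $P\preceq P'$ if $P(E)\le BP'(E)+\text{negligible}$ for all $E$. This relation is transitive, and it is preserved by mixing, by Markov kernels and by products of two laws.

The completed sample is exchangeable, so it suffices to prove (3) for the unordered sample. The latter is the triple $(\mathcal Y_0,\mathcal Y_1,n_1)$, where $\mathcal Y_\delta$ is the collection of points of stratum $\delta$ in $D$ and $n_1=\sum\Delta_l$.

The idea is as follows. Given the counts $N_k$, the pilot points fluctuate less than a Poisson process, in directions that depend on the unknown $p$. The noise in (5) compensates for this up to the resolution $K$, and the remainder is too small to be detected. We need three lemmas.

**Lemma 1.** *Let the four components of a law $g$ have masses at least $1/B$. Under $\tilde P_g$, let $\mathcal Y_0,\mathcal Y_1,n_1$ be independent, with $\mathcal Y_\delta$ a Poisson process of intensity $ng_\delta$ and $n_1$ Poisson with mean $n\mathbb P_g(\Delta=1)$. Then $P^n_g\preceq$ a mixture of laws $\tilde P_{g'}$, and $\tilde P_g\preceq$ a mixture of laws $P^n_{g'}$. Here each $g'$ is obtained by multiplying the four components of $g$ by constants $1+O(q/\sqrt n)$.*

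*Proof.* Given the count vector $x=(|\mathcal Y_0|,|\mathcal Y_1|,n_1)$, all these laws coincide. Let $c$ be the mean of $x$. In both models $|x-c|\le q\sqrt n$ w.o.p. In this range, by Stirling's formula, the probability of $x$ is at most $Bn^{-3/2}\exp(-|x-c|/\sqrt n)$. It is at least $n^{-3/2}/B$ when $|x-c|\le\sqrt n$.

Mix either model over means $c'$ with density proportional to $\exp(-|c'-c|/\sqrt n)$ on $\{|c'-c|\le2q\sqrt n\}$. The means with $|c'-x|\le\sqrt n$ alone give $x$ the probability at least $B^{-1}n^{-3/2}\exp(-|x-c|/\sqrt n)$. ∎

Let $\Pi_\Lambda$ be the law of the Poisson process with intensity $\Lambda$, and put $\Pi_\Lambda=0$ if $\Lambda$ takes negative values. Let $f^N$ be the law of $N$ independent points with density $f$, and let $*$ denote superposition.

**Lemma 2.** *If $G\sim\mathrm{Gamma}(N,1)$, then $\mathbb E\,\Pi_{\Lambda-Gf}*f^N\le\Pi_\Lambda$.*

*Proof.* We may assume $\Lambda\ge0$ and $N\ge1$. Let $c$ be the largest number with $\Lambda\ge cf$, and let $e_i(y)=e^{-y}y^i/i!$. For $y\le c$ we have $\Pi_{\Lambda-yf}=\Pi_{\Lambda-cf}*\sum_ie_i(c-y)f^i$. Since $\int_0^ce_i(c-y)e_{N-1}(y)\,dy=e_{i+N}(c)$, the left side equals $\Pi_{\Lambda-cf}*\sum_{i\ge N}e_i(c)f^i$. ∎

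**Lemma 3.** *Let $N\le B\nu$, and let $G\sim\mathrm{Gamma}(N,1)$ and $\chi,\zeta\sim N(0,1)$ be independent. There is a pair $(x,y)$, independent of $G$, with $|x|\le q\sigma_1$ and $|y-N|\le q\sigma_2$, such that the laws of $(\sigma_1\chi-G,\ \sigma_2\zeta)$ and $(x-G,\ y-G)$ differ by at most $Be^{-q^2/2}$ in total variation.*

*Proof.* For $\xi\in\mathbb C^2$ put $a=\xi_1/\sigma_1$, $b=\xi_2/\sigma_2$ and

$$\Psi(\xi)=\Big(1+\frac b{1+a}\Big)^Ne^{-Nb}.$$

Since $\nu\asymp J^{2s}$ grows as a power of $n$, we have $|1+a|\ge1/2$ when $|\mathrm{Re}\,\xi|\le q$. In this region the inequality $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$ gives

$$|\Psi(\xi)|\le\exp\{2N(|ab|+|b|^2)\}\le\exp(Bq^{-3}|\xi|^2).$$

Expansion of the logarithm gives $\Psi(\xi)=1+O(1/q)$ for $|\xi|\le2q$. For $v\in\mathbb R^2$ define

$$h(v)=(2\pi)^{-2}\int_{\mathbb R^2}\Psi(\xi)\exp\{(\xi_1^2+\xi_2^2)/2-\xi_1v_1-\xi_2v_2\}\Big|_{\xi=c+iu}\,du.$$

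This function is real, and by Cauchy's theorem it does not depend on the real vector $c$ with $|c|\le q$.

For $|v|\le q$ take $c=v$. Then $h(v)=(2\pi)^{-1}e^{-|v|^2/2}\,\mathbb E\Psi(v+iu)$ with a standard normal vector $u$. The expectation is $1+o(1)$, so $h(v)>0$. For $|v|>q$ take $c=qv/|v|$. Then $|h(v)|\le Be^{q^2/2-q|v|}$, whose integral over $\{|v|>q\}$ is at most $Be^{-q^2/2}$. Finally, $\int h=\Psi(0)=1$.

Suppose that $v$ has the signed density $h$, and put $(x,y)=(\sigma_1v_1,\,N+\sigma_2v_2)$. Then for imaginary $a$ and $b$ both pairs in the lemma have the transform $(1+a)^{-N}\exp\{(\sigma_1^2a^2+\sigma_2^2b^2)/2\}$. It remains to replace $h$ by its normalized restriction to $\{|v|\le q\}$. ∎

We return to the theorem. Apply Lemma 1 to the available points in $D$ and to $n_1$, that is, to the law with subdensities $w(\delta)p_\delta$. We may then assume that the two strata and $n_1$ are independent, and that the available points of stratum $\delta$ form a Poisson process with intensity $cnw(\delta)p_\delta$, where $c=1+O(q/\sqrt n)$.

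Fix a stratum and write $p$ for $p_\delta$. The counts $N_k$ are independent Poisson variables with means of order $\nu$. Given the counts, the pilot points with label $k$ are i.i.d. with density $f_k=u_kp/m_k$, where $m_k=\int u_kp$. The other available points form an independent Poisson process with intensity $(1-\tau)cnwp$.

*Step 1. Sizes of the terms.* The preliminary estimate $\sum N_ku_k/(\tau nw)$ has bias $O(J^{-s})$. Its squared stochastic error is at most $BJ(\tau n)^{-2}\sum(N_k-\mathbb EN_k)^2$, which is at most $B/\nu$ w.o.p. Hence w.o.p.

$$\|\tilde p-p\|^2\le BJ^{-2s},\qquad\sup|\tilde p-p|=o(1).\tag{14}$$

The second relation follows from the first by compactness of the Hölder ball.

Call a function *small* if its sup-norm is at most $BJ^{-s}$ and its Hölder norm is at most $B$. The function $J^{-s}u_k/J$ is small. So is the product of $u_k/J$ and a function that is small on the support of $\varphi_k$. Sums of such terms over $k$ are small because the supports have bounded overlap.

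W.o.p. all standard normal variables used in the proof are bounded by $q$ in absolute value. Then $W_k/(q^2\sqrt{K/J})$ is small. Moreover,

$$\sigma_2q^2\sqrt{K/J}\,J/n=q^6\sqrt{\tau K/n}\le B,\qquad q\sigma_1J/n\le BJ^{-s}.$$

So the Gaussian part of $U/n$ is small. Also $\sum G_ku_k/n=\tau wp+o(1)$ uniformly, w.o.p. Therefore $U/n=(1-w)p+o(1)$ w.o.p. Since $p_\delta^\dagger\ge1/Q$, there are w.o.p. more missing cases than generated points, and the failure rule can be ignored.

*Step 2. The remainder cannot be detected.* Let $I_j$ be interpolation by hats of mesh $2^{-j}$. Write

$$f_k-u_k=u_k(h_k+r_k),\qquad h_k=I_{j_1}p/m_k-1,\qquad r_k=(p-I_{j_1}p)/m_k.$$

Both $h_k$ and $r_k$ are small on the support of $\varphi_k$, and $|r_k|\le BK^{-s}$. With new independent standard normal variables $\zeta_k'$, put $U'=U+\sqrt2\sigma_2\sum_k\zeta_k'u_kr_k$. We claim that whenever $1/B\le U/n\le B$,

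$$\Pi_U\preceq\mathbb E_{\zeta'}\Pi_{U'}.\tag{15}$$

The argument is the usual second moment calculation for a symmetric mixture. A similar quadratic gain appears in the bounds of Han and Niles-Weed (2024) for shuffled samples.

We may condition on all $|\zeta'_k|\le q$. The two processes are superpositions of independent processes with intensities $U\varphi_k$ and $U\varphi_k(1+\zeta_k'\eta_k)$, respectively, where

$$\eta_k=\frac{\sqrt2\sigma_2r_k}{U\int\varphi_k},\qquad\eta_k^2\le\frac{B\kappa J}n,\qquad\kappa:=q^8\tau K^{-2s}.$$

By (2), $s\le1$ and $\tau\le\tau_nq^{-34}$,

$$Jq^4\kappa^2\le Bq^{20+48s}(\tau/\tau_n)^2\le B.\tag{16}$$

Let $L_k$ be the likelihood ratio of the $k$th mixed process with respect to the unperturbed one. Under the latter, $\mathbb EL_k=1$ and

$$\mathbb EL_k^2=\mathbb E\exp\Big(\zeta'\zeta''\int\eta_k^2U\varphi_k\Big)\le1+B\kappa^2,$$

where $\zeta',\zeta''$ are independent copies of $\zeta_k'$. By Jensen's inequality, $\ln L_k\ge-\sum_z\eta_k^2(z)$, with the sum over the points of the process. There are at most $Bn/J$ points w.o.p. Hence w.o.p. $L_k$ equals $L_k':=\max(L_k,1-B\kappa)$.

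We have $\mathbb EL_k'\ge1$ and $\mathbb E(L'_k-1)^2\le B\kappa^2$. Since $q^2\kappa\to0$, Taylor's formula gives $\mathbb E(L_k')^{-q^2}\le1+Bq^4\kappa^2$. By (16) and Markov's inequality, $\mathbb P(\prod L_k'<1/e)\le Be^{-q^2}$. Thus $\prod L_k\ge1/e$ w.o.p., which proves (15).

*Step 3. Absorbing the pilot points.* On the support of $\varphi_k$, the identity $I_{j_1}=I_{j_0}+\sum_{j>j_0}(I_j-I_{j-1})$ represents $h_k$ as $\sum_j2^{-j\alpha}\sum_lc_{jl}\varphi_{jl}$. There are at most $BK/J$ coefficients, and each is bounded by $B$. For large $B_0$ their vector $\mathbf c$ satisfies $2\mathbf c\mathbf c^{\top}\le B_0^2(K/J)\,\mathrm{Id}$. Consequently, on this support,

$$W_k=\sqrt2\zeta_kh_k+W_k',$$

where $\zeta_k$ is standard normal and independent of $W_k'$.

Put $\zeta_k^\pm=(\zeta_k\pm\zeta_k')/\sqrt2$. These are independent standard normal variables, and

$$U'=\Lambda'+\sum_k\big[(\sigma_1\chi_k-G_k)u_k+\sigma_2\zeta_k^+(f_k-u_k)\big],$$

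$$\Lambda'=n(1-w+\tau w)\tilde p+\sigma_2\sum_ku_k\big[W_k'+\zeta_k^-(h_k-r_k)\big].$$

Given the counts, $\Lambda'$ is independent of the variables $\chi_k,G_k,\zeta_k^+$. Apply Lemma 3 for each $k$. Up to a negligible error, $U'$ has the law of $\Lambda''-\sum_kG_kf_k$, where

$$\Lambda''=\Lambda'+\sum_k[x_ku_k+y_k(f_k-u_k)]$$

is conditionally independent of the $G_k$.

Now apply (15), and then Lemma 2 for each $k$ in turn. The law of the union of the imputed and pilot points is $\preceq\mathbb E\Pi_{\Lambda''}$. Adding the other available points shows that the law of $\mathcal Y_\delta$ is $\preceq\mathbb E\Pi_\Lambda$, where $\Lambda=\Lambda''+(1-\tau)cnwp$.

We have $|x_k|\le q\sigma_1$ and $|y_k|+q\sigma_2\le B\nu\le Bn/J$. By Step 1, w.o.p.

$$\Lambda/n=p+(1-w+\tau w)(\tilde p-p)+\text{a small function}.$$

So $\Lambda/n$ has bounded Hölder norm. By (14) it is uniformly within $o(1)$ of $p$, and its squared $L_2$-distance from $p$ is at most $BJ^{-2s}$.

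Combining the two strata and $n_1$ gives a mixture of laws $\tilde P_g$ with $g\in\mathcal P(\alpha,Q')$. The second part of Lemma 1 then yields (3) with $r_n=J^{-2s}$. If $s>s_*$, then $\tau=1$ and $J^{-2s}\asymp n^{-2s/(2s+1)}$. Otherwise $J^{-2s}\asymp q^{68s/(2s+1)}n^{-\rho(s)}\le q^{10}n^{-\rho(s)}$. Theorem 2 is proved.

**Proof of Theorem 3.** Fix a stratum. Let $\pi=p_\delta/\mathbb P(\Delta=\delta)$, and let $\theta_j$ be its vectors of wavelet coefficients. We use the equivalence $\|\pi\|_\alpha\asymp\sup_j2^{j(\alpha+1/2)}|\theta_j|_\infty$; see Giné and Nickl (2016, Section 4.3).

Put $\epsilon=(q^3/n)^{\min(\alpha,1)}$. Since $\alpha>1/2$, the product $n\epsilon^2$ tends to zero as a power of $n$. This is the familiar binning condition of asymptotic equivalence theory; see Brown et al. (2004). W.o.p. $m$ takes one of two deterministic values, both of order $n$.

*Step 1. The pilot estimate.* The subdensity of the copies is uniformly within $B\epsilon=o(n^{-1/2})$ of $\pi$. We use Talagrand's inequality (Giné and Nickl, 2016, Section 3.3). For a class of functions bounded by $F$ and with variances at most $\sigma^2$, it states that with probability at least $1-e^{-x}$ the largest deviation of a sample mean is at most twice its expectation plus $B(\sigma\sqrt{x/m}+Fx/m)$.

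Apply it to the functions $\sum_kv_k\psi_{jk}$ with $|v|_2\le1$. Here $F^2=c_\psi2^j$ and $\sigma\le B$, and the expectation is at most $F/\sqrt m$. With $x=q^2$ we get $|\hat\theta_j-\theta_j|_2\le\varrho_j$ for all $2^j\le n$, w.o.p. On this event

$$|\tilde\theta_j|_\infty\le|\theta_j|_\infty,\qquad|\tilde\theta_j-\theta_j|_2\le\min(2\varrho_j,B2^{-j\alpha}).$$

Hence $\|\tilde\pi\|_\alpha\le B$, and summation over $j$ gives $\|\tilde\pi-\pi\|^2\le Bn^{-2\alpha/(2\alpha+1)}$. As in (14), $\sup|\tilde\pi-\pi|=o(1)$.

Let $g$ be the law that gives $\Delta$ its true distribution and gives $Z$ the estimated conditional distributions. W.o.p. $g$ belongs to

$$\mathcal G=\{g\in\mathcal P(\alpha,Q'):\|g-p\|^2\le Bn^{-2\alpha/(2\alpha+1)}\}.$$

*Step 2. The swap.* In each bin the expected number of synthetic values is at least $q^3/B$. The expected number of available values is $w(\delta)+o(1)$ times as large. Since $w(\delta)<1$, Chernoff's bound shows that the swap is possible w.o.p.

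Condition on everything except the positions of the available and synthetic values within their bins. This conditioning fixes $g$. If each available value were replaced by the synthetic value deleted for it, the completed sample would become the synthetic one.

The likelihood ratio of the completed sample to this modified sample is a product of at most $n$ independent factors. Each is the ratio of the conditional densities of $\pi$ and $\tilde\pi$ on a bin. Its logarithm is $O(\epsilon)$ and has mean $O(\epsilon^2)$. By Hoeffding's inequality the product is at most 2 w.o.p. Thus, for unordered samples,

$$\mathbb I_p(E)\le2\,\mathbb P(\text{synthetic sample}\in E,\ g\in\mathcal G)+\text{negligible}.$$

Given all pairs $(A_l,\Delta_l)$, the law $\mu_m$ of $g$ depends on them only through $m$. The laws $g$ and $p$ give $\Delta$ the same distribution. Therefore, for each fixed $m'$,

$$\mathbb P(\text{synthetic sample}\in E,\ g\in\mathcal G,\ m=m')\le\int_{\mathcal G}P_g^n(E)\,\mu_{m'}(dg).$$

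Summing over the two values of $m'$ and using exchangeability gives (3). Theorem 3 is proved.

## 4. Conclusion

For the Hölder classes considered, with $d=1$ or $\alpha\le1$, one completed dataset can give every rate-optimal estimator the benchmark rate when $\alpha/d>(\sqrt3-1)/4$. Below this threshold, serving all such estimators costs a power of $n$, which is determined exactly, and multiple imputation does not reduce it. The loss comes from keeping the available observations while passing the result off as a complete sample, since an estimator that uses the incomplete data directly keeps the classical rate.

Several problems remain open.

(i) The results concern rates. The best constant that can be guaranteed to all efficient estimators is unknown.

(ii) At $s=s_*$ the upper bound has a logarithmic factor, and the case $d>1$, $\alpha>1$ is not treated.

(iii) The procedure of Theorem 2 uses the oracle's knowledge, and an adaptive version would be of interest.

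(iv) The censoring density may be rougher than the density of interest, or the availability may depend on a continuous covariate. Either change may move the threshold.

(v) We have not studied variance estimation after imputation, or the performance of the swap imputation for small samples.
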